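# Periodic Event-Triggered Boundary Control of Neuron Growth at Resonant Sampling Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodic event-triggered control (PETC) is known to regulate axon length locally when the sampling period is short. We study the periods at which the linearization loses a controllable direction. The linearized model has at most one pair of nonreal eigenvalues $\sigma\pm i\omega$, and when it has one, these periods are $h_n=n\pi/\omega$. For odd $n$, we prove that the nonlinear terms always recover the lost direction, so that the plant is locally stabilizable at any exponential rate. For rates above $-\sigma$, the optimal transient from a small error $r$, at a small distance $\varepsilon$ from $h_n$, has order $r/(\varepsilon+\sqrt r)$. For even $n$, under a nondegeneracy condition, the same holds if an explicit periodic function changes sign. If that function has no zero and $\sigma>0$, no controller with period $h_n$ stabilizes the plant. The largest ball of initial states that can be kept near the target then has radius of order $\varepsilon^2$. We give unstable examples, with slow polymerization and short targets, in which exactly the multiples of $2\pi/\omega$ fail, and others in which no period fails.

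## I. Introduction

An axon lengthens when tubulin, made in the soma and carried along the shaft, is assembled in the growth cone. Therapies for neuronal injury seek to restart this process. They are given in repeated doses, so one wants to know which dosing intervals allow the length to be regulated.

We use the model of Diehl, Henningsson, Heyden and Perna [1], which couples a reaction-advection-diffusion PDE on a moving interval to two ODEs. The linear stability of a related model was studied in [2].

Demir, Koga and Krstic stabilized this plant locally by backstepping [3] and gave an event-triggered implementation [4]. Demir, Diagne and Krstic [5] then showed that the trigger need only be checked periodically. Their period must lie below a dwell-time bound, about $0.54$ ms in their simulation. In these works the nonlinear terms are errors to be dominated. Related results cover sampled-data control of the classical Stefan problem [6] and Stefan problems with higher-order interface dynamics [7].

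For linear plants the effect of sampling is well understood. Controllability can be lost when two eigenvalues have the same sampled multiplier [8], and sampled-data stabilizability of infinite-dimensional linear systems is characterized in [9]. Linear theory does not decide what happens to a nonlinear plant at such a period. In continuous time, higher-order terms can recover a lost direction [10], [11] or create a drift that no small input can reverse [12], [13]. We borrow the power series method from [10], the use of two oppositely signed quadratic corrections with a square-root gauge from [11], and the idea of a coercive drift from [12], [13].

This paper determines how far the conclusion of [5] extends at and near the resonant periods $h_n=n\pi/\omega$, apart from the borderline cases listed in Section VII. Let $\varepsilon=|h-h_n|$ and the initial error $r$ be small. For an unstable pair ($\sigma>0$), the smallest worst-case excursion that any controller can achieve is as follows.

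| Resonance | Smallest excursion |
|---|---|
| $n$ odd | of order $r/(\varepsilon+\sqrt r)$ |
| $n$ even, $\varphi_n$ changes sign | of order $r/(\varepsilon+\sqrt r)$ |
| $n$ even, $\varphi_n$ has no zero | of order $r/\varepsilon$ if $r\le\varepsilon^2/C$; at least a fixed $\delta>0$ if $r\ge C\varepsilon^2$ |

The function $\varphi_n$ is explicit, and the even rows assume the nondegeneracy condition (14). The first row needs no further hypothesis on the biological constants. The lower bounds apply to every feedback law and every triggering rule. To our knowledge, neither the recovery nor the obstruction has been shown before for a sampled PDE.

Two facts about the axon model drive the proofs. An exact moment identity expresses the nonlinear forcing of each mode through the length and its velocity alone. Also, the fast diffusive modes prevent the resulting quadratic form from vanishing on sampled inputs.

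Section II presents the model and the identity. Section III classifies the resonances. Section IV gives the controller, Section V the lower bounds, and Section VI the examples.

## II. Tubulin-Driven Axon Growth Modeling

### A. The moving boundary model and the reference error system

The plant of [4], [5] is

$$c_t=Dc_{xx}-ac_x-gc,\qquad 0<x<l(t),\tag{1}$$
$$c_x(0,t)+c(0,t)=-q_s(t),\qquad c(l(t),t)=c_c(t),\tag{2}$$
$$l_c\dot c_c=(a-gl_c)c_c-Dc_x(l,t)-(c_c+\rho)\dot l,\tag{3}$$
$$\dot l=r_g(c_c-c_\infty),\tag{4}$$

where $\rho=\tilde r_gl_c/r_g$ and all constants are positive. Here $c$ and $c_c$ are the tubulin concentrations in the shaft and the cone, $l$ is the length, and $q_s$ is the input.

Fix a target length $L>0$. Let $c_{\rm eq}$ be the steady solution of (1) with $c_{\rm eq}(L)=c_\infty$ and $Dc_{\rm eq}'(L)=(a-gl_c)c_\infty$. Let $q_s^*$ be its input and put $U=q_s^*-q_s$. Choose a smooth $\chi$ on $[0,L]$ equal to $0$ near $0$ and to $1$ near $L$. The error state is $X=(v,v_c,y)$, where

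$$y=l-L,\qquad v_c=c_c-c_\infty,\qquad v(x,t)=c(x+y\chi(x),t)-c_{\rm eq}(x).$$

It lies in $H=L^2(0,L)\times\mathbb R^2$, with $\|X\|^2=\int v^2+l_cv_c^2+y^2$. Near zero this is equivalent to the $L^2$ error of [5]. Let $V=\{X\in H:v\in H^1,\ v(L)=v_c\}$.

With $\tilde c=c_{\rm eq}+v$ and $j=1+y\chi'$, equation (1) becomes

$$\tilde c_t=Dj^{-1}(j^{-1}\tilde c_x)_x+(r_gv_c\chi-a)j^{-1}\tilde c_x-g\tilde c .$$

The boundary conditions are unchanged, since $j=1$ near both ends. Test with $\phi\in H^1$, integrate by parts once, and add $\phi(L)$ times (3). The terms in $\tilde c_x(L)$ cancel, leaving

$$\dot X=AX+BU+\mathcal N(X)\ \text{ in }V',\qquad \|\mathcal N(X)\|_{V'}\le C\|X\|\,\|X\|_V\tag{5}$$

for small $\|X\|$. Here $A$ is the linearization and $\langle B,\phi\rangle=-D\phi(0)$.

The form of $A$ satisfies Gårding's inequality, and $V\subset H$ is compact. Hence $A$ generates an analytic semigroup, has compact resolvent, and has finitely many eigenvalues in each right half-plane. On a vertical line free of eigenvalues, $(s-A)^{-1}:V'\to V$ is uniformly bounded.

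*Proposition 1:* Let $T>0$. If $d=\|X_0\|+\|U\|_{L^2(0,T)}$ is small, (5) has a unique solution in $W=L^2(0,T;V)\cap H^1(0,T;V')\subset C([0,T];H)$, and

$$X=X^{(1)}+X^{(2)}+O(d^3)\quad\text{in }W.\tag{6}$$

Here $X^{(1)}$ solves the linearized equation, and $X^{(2)}$ is a bounded quadratic function of $(X_0,U)$.

*Proof.* By Lions' theorem [14], $X\mapsto(\dot X-AX,X(0))$ is an isomorphism from $W$ onto $L^2(0,T;V')\times H$. The right side of (5) is affine in $v\in H^1$, with coefficients smooth in $(v_c,y)$. Thus $\mathcal N:W\to L^2(0,T;V')$ is smooth near zero, where its derivative vanishes. The implicit function theorem gives existence and (6). For the difference $Z$ of this solution and any other, the energy estimate gives $\frac d{dt}\|Z\|^2\le C(1+\|X\|_V^2)\|Z\|^2$, so $Z=0$. ∎

In particular, a solution can be continued while it stays in a fixed small ball $\|X\|\le\delta_0$.

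### B. An exact moment identity

For $s\in\mathbb C$, let $\psi_s$ solve $D\psi''+a\psi'=(s+g)\psi$ with $\psi(0)=1$ and $D\psi'(0)=-(a+D)$. Explicitly,

$$\psi_s(x)=e^{-\frac{ax}{2D}}\Big(\cosh\nu x-\big(1+\tfrac a{2D}\big)\frac{\sinh\nu x}{\nu}\Big),\qquad \nu^2=\frac{s+g}D+\frac{a^2}{4D^2}.\tag{7}$$

Put $P(s)=(s+g)(l_cs+r_gc_\infty)+\tilde r_gl_cs$, $\ s_0=r_gc_\infty(a-gl_c)/D$, $\ b=Dr_g$, and

$$\Delta(s,x)=P(s)\psi_s(x)+D(s-s_0)\psi_s'(x),\qquad\Delta(s)=\Delta(s,L).\tag{8}$$

*Lemma 1:* For each $s$ there is a smooth functional $\zeta_s$ near $0\in H$, with $\zeta_s(0)=0$, such that along solutions

$$\dot\zeta_s=s\zeta_s-bU-\int_L^{l}\Delta(s,x)\,dx+l_c\psi_s'(l)\,\dot y^2.\tag{9}$$

*Proof.* Let $I=\int_0^lc\psi_s\,dx+l_cc_c\psi_s(l)$ and $\Theta=(s+g)l_c\psi_s+D\psi_s'$. Integrating by parts in (1) and using (2) and (3) gives

$$\dot I=sI+Dq_s-c_c\Theta(l)-\rho\psi_s(l)\dot l+l_cc_c\psi_s'(l)\dot l .$$

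For weak solutions this follows by testing with $j\,\psi_s(x+y\chi)$. Define $G$ by $G(L)=0$ and $G'=\Theta+r_g\rho\psi_s-r_gc_\infty l_c\psi_s'$. Since $r_gc_c=r_gc_\infty+\dot l$,

$$\tfrac d{dt}\big(r_gI+G(l)\big)=s\big(r_gI+G(l)\big)+bq_s-(r_gc_\infty\Theta+sG)(l)+l_c\psi_s'(l)\dot l^2.$$

The equation for $\psi_s$ gives $(r_gc_\infty\Theta+sG)'=\Delta(s,\cdot)$. Take $\zeta_s$ to be $r_gI+G(l)$ minus its equilibrium value. ∎

The linear part of $\zeta_s$ is $\Lambda_sX=r_g(\int v\psi_s+l_c\psi_s(L)v_c)+{\rm const}\cdot y$. It is represented by an element of $V$, so it acts on $V'$. The first-order terms of (9) give

$$\Lambda_sAX=s\Lambda_sX-\Delta(s)y,\qquad\Lambda_sB=-b.\tag{10}$$

Thus the transfer function from $U$ to $y$ is $-b/\Delta$. By (7), as $|s|\to\infty$ in any right half-plane, with $\operatorname{Re}\nu>0$ and a constant $d_1$,

$$\Delta(s)=\tfrac12l_cs^2e^{(\nu-\frac a{2D})L}\big(1+d_1/\nu+O(1/|s|)\big).\tag{11}$$

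*Lemma 2:* The eigenvalues of $A$ are the zeros of $\Delta$, and they are geometrically simple. There are real zeros tending to $-\infty$. There is at most one pair of nonreal zeros, and these are simple, both as zeros and as eigenvalues.

*Proof.* An eigenvector with $y=0$ has $v_c=0$ by (4) and $v'(L)=0$ by (3). Its component $v$ then solves a homogeneous second-order ODE with zero Cauchy data, which is impossible. So eigenspaces are one-dimensional, and (10) shows that eigenvalues are zeros of $\Delta$. Conversely, at a zero $s$ the functional $\Lambda_s$ is a left eigenvector.

If $Ap=\lambda p$ and $p$ has $y=1$, then $(s-\lambda)\Lambda_sp=\Delta(s)$. Hence $\Lambda_\lambda p=\Delta'(\lambda)$, and simple zeros are algebraically simple eigenvalues.

At $\nu=im\pi/L$, with $m$ a positive integer,

$$\Delta(s)=(-1)^me^{-aL/2D}\big(P(s)-(a+D)(s-s_0)\big).$$

These values alternate in sign for large $m$, which gives the real zeros.

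For the nonreal zeros we use the classical argument for forms with one negative square. By Green's identity, $\psi_s(L)$ and $\psi_s'(L)$ are nonzero for nonreal $s$. Set

$$f(s)=\frac{D\psi_s'(L)}{\psi_s(L)}+\frac{P(s)}{s-s_0},\qquad \mathbf u_s=(s-s_0)\Big(\frac{\psi_s}{\psi_s(L)},1\Big).$$

Let $[\cdot,\cdot]$ be the bilinear product on $L^2(0,L)\oplus\mathbb C$ with weights $e^{a(x-L)/D}$ and $l_c$. Green's identity gives

$$(s-s_0)(t-s_0)\frac{f(s)-f(t)}{s-t}=[\mathbf u_s,\mathbf u_t]-P(s_0).$$

Therefore $[\mathbf u_s,\bar{\mathbf u}_t]=P(s_0)$ for any zeros $s,t$ in the upper half-plane. It follows that $\|\mathbf u_s-\mathbf u_t\|^2=0$, and so $s=t$. If also $f'(s)=0$, then $[\mathbf u_s,\mathbf u_s]=[\mathbf u_s,\bar{\mathbf u}_s]$. This forces $\mathbf u_s$ to be real, but its last component is $s-s_0$. ∎

## III. Resonant Sampling Periods

*Definition 1:* An input is *$h$-sampled* if it equals a constant $U_k$ on each interval $[kh,(k+1)h)$. The *least excursion* at rate $\alpha\ge0$ is

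$$E_\alpha(h,r)=\sup_{\|X_0\|\le r}\ \inf_{U\ h\text{-sampled}}\ \sup_{t\ge0}\ e^{\alpha t}\|X(t)\|.$$

The inner supremum counts as infinite if $X$ leaves the ball of radius $\delta_0$.

Every PETC with period $h$ produces an $h$-sampled input, so lower bounds on $E_\alpha$ apply to all of them.

From now on, assume that $\Delta$ has a zero $\lambda=\sigma+i\omega$ with $\omega>0$. Fix $n\ge1$ and put

$$h_n=n\pi/\omega,\qquad\mu=e^{\lambda h_n}=(-1)^ne^{\sigma h_n},\qquad\varepsilon=|h-h_n|.$$

Constants may depend on the plant, $n$ and $\alpha$, but not on $h$ near $h_n$ or on the solution.

### A. The lost direction

Define $\eta=\operatorname{Im}(\lambda\zeta_\lambda)$, with linear part $\xi=\operatorname{Im}(\lambda\Lambda_\lambda)$. On the eigenvector $p$, the complexification of $\xi$ takes the value $\lambda\Delta'(\lambda)/2i\ne0$. Put

$$\beta_0=-\tfrac12\partial_x\Delta(\lambda,L),\qquad\beta_1=l_c\psi_\lambda'(L)\neq0,$$
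$$Q(y_1,y_2)=\operatorname{Im}\int_{\mathbb R}\lambda e^{-\lambda t}(\beta_0y_1y_2+\beta_1\dot y_1\dot y_2)\,dt .$$

Write $Q(y)=Q(y,y)$, and $Q_T(y)$ when the integral is restricted to $[0,T]$. For an $h$-sampled input and $T=Nh$, integrating (9) at $s=\lambda$ gives

$$\operatorname{Im}\big[\lambda e^{-\lambda T}\zeta_\lambda(X(T))\big]=\eta(X_0)+Q_T(y)-\sum_{k<N}b_kU_k+O\Big(\int_0^Te^{-\sigma t}\|X\|^3dt\Big),\tag{12}$$

where

$$b_k=b\operatorname{Im}\big(e^{-\lambda kh}-e^{-\lambda(k+1)h}\big),\qquad|b_k|\le C\varepsilon(k+1)e^{-\sigma kh}.$$

At $h=h_n$ every $b_k$ vanishes. The linearized plant then satisfies $\xi X(kh)=\mu^k\xi X_0$ whatever the input. In the nonlinear plant, the leading effect of the input on this coordinate is $Q$.

### B. The quadratic form on sampled inputs

Define

$$R(s)=\frac{\lambda\,(\beta_0+\beta_1s(\lambda-s))}{(\lambda-s)\Delta(\lambda-s)},\qquad F(s)=\frac{R(s)-\overline{R(\bar s)}}{2i\,s\Delta(s)},\qquad\Psi_n(s)=\frac1{h_n}\sum_{m\in\mathbb Z}F\Big(s+\frac{2\pi im}{h_n}\Big).\tag{13}$$

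In each vertical strip, $F$ has finitely many poles and decays rapidly by (11). Hence $\Psi_n$ is meromorphic on $\mathbb C$.

For even $n$ we use the nondegeneracy condition

$$\sigma\,\Delta(\sigma)\,\Delta(\sigma/2)\ne0.\tag{14}$$

Then $F$ has no pole on $\operatorname{Re}s=\sigma/2$, and we set

$$\varphi_n(\theta)=\Psi_n(\sigma/2+i\theta/h_n).$$

This function is real, even and $2\pi$-periodic. Indeed, the two terms of $F$ are invariant under $s\mapsto\lambda-s$ and $s\mapsto\bar\lambda-s$, respectively, and $\omega$ is a multiple of $2\pi/h_n$. Thus $\Psi_n(\sigma-s)=\Psi_n(s)=\overline{\Psi_n(\bar s)}$.

To an $h$-sampled input associate $J(z)=(1-z^{-1})\sum_kU_kz^{-k}$. The Laplace transform of the input is $J(e^{sh})/s$.

*Lemma 3:* Let $h=h_n$ and $\varrho_1+\varrho_2=\sigma$, with no zero of $s\Delta(s)$ on the lines $\operatorname{Re}s=\varrho_i$. Let $U^{i}$ be $h$-sampled with $e^{-\varrho_it}U^{i}\in L^2$. Let $y_i$ have bilateral Laplace transform $-bJ_i(e^{sh})/(s\Delta(s))$ on $\operatorname{Re}s=\varrho_i$. Then, with $z=e^{\varrho_1h+i\theta}$,

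$$Q(y_1,y_2)=\frac{b^2}{2\pi}\int_{-\pi}^\pi\Psi_n(\varrho_1+i\theta/h)\,J_1(z)J_2(\mu/z)\,d\theta.\tag{15}$$

In particular, for even $n$ under (14), with $\varrho_1=\varrho_2=\sigma/2$,

$$Q(y)=\frac{b^2}{2\pi}\int_{-\pi}^\pi\varphi_n(\theta)\,\big|J(\sqrt\mu\,e^{i\theta})\big|^2d\theta.\tag{16}$$

*Proof.* By Parseval's identity, the integral in the definition of $Q$ equals

$$\frac{b^2}{2\pi i}\int_{\operatorname{Re}s=\varrho_1}\frac{R(s)}{s\Delta(s)}J_1(e^{sh})J_2(\mu e^{-sh})\,ds.$$

Since $\mu$ and the inputs are real, conjugating this integral replaces $R(s)$ by $\overline{R(\bar s)}$. Take the imaginary part and fold the line onto one period of $e^{sh}$. For (16), note that $\mu/z=\bar z$. ∎

*Proposition 2:* For every $n$, the function $\Psi_n$ is not identically zero.

*Proof.* Suppose $\Psi_n\equiv0$. Let $-t$ be a real zero of $\Delta$ with $t$ large. By Lemma 2, the only possible pole of $F$ on $\operatorname{Re}s=-t$ is $-t$ itself. No other term of the series can cancel it, so $F$ is regular there. Hence $R(-t)$ is real.

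Since $\beta_1\ne0$, this says that $\Delta(\lambda+t)/\Delta(\bar\lambda+t)$ agrees with a fixed rational function of $t$ along a sequence $t\to\infty$. But (11) gives

$$\frac{\Delta(\lambda+t)}{\Delta(\bar\lambda+t)}=1+\frac{i\omega L}{\sqrt{Dt}}+O(1/t),$$

whereas a rational function tending to $1$ is $1+O(1/t)$. This contradicts $\omega L>0$. ∎

*Definition 2:* The period $h_n$ is *removable* if $n$ is odd, or if $n$ is even, (14) holds and $\varphi_n$ takes both signs. It is *obstructed* if $n$ is even, (14) holds and $\varphi_n$ has no zero.

Sections IV and V justify these names. A single number classifies all large even $n$.

*Theorem 1:* Assume (14), and let $\bar\varphi=\frac1{2\pi}\int_{\mathbb R}F(\sigma/2+i\tau)\,d\tau$. If $\bar\varphi=0$, every $h_n$ is removable. If $\bar\varphi\ne0$, then $h_n$ is obstructed for every even $n$ with

$$h_n>|\bar\varphi|^{-1}\int_{\mathbb R}|F'(\sigma/2+i\tau)|\,d\tau .$$

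*Proof.* For even $n$, the mean of $\varphi_n$ is $\bar\varphi$, and $\varphi_n\not\equiv0$ by Proposition 2. If the mean is zero, $\varphi_n$ therefore takes both signs. Each value $\varphi_n(\theta)$ is also a Riemann sum for $\bar\varphi$ with mesh $2\pi/h_n$. Hence $|\varphi_n-\bar\varphi|\le h_n^{-1}\int|F'|$, which proves the second claim. ∎

## IV. Periodic Event-Triggering Mechanism at Resonance

Fix $\alpha\ge0$ with $\alpha>-\sigma$, and fix $0<\gamma<e^{-\alpha h_n}$. Then $\gamma^2<\gamma<|\mu|$. In this section either $n$ is odd or (14) holds.

### A. Design of the control law

**The linear part.** Let $\Phi_h=e^{hA}$, and let $\Gamma_h$ be the linear response at time $h$ to a unit step. Both are norm-continuous in $h>0$. At $h=h_n$, consider the finite-dimensional spectral subspace of the eigenvalues with $|e^{sh}|\ge\gamma$.

Its real eigenvalues have distinct multipliers $e^{sh}$, none equal to $\mu$. They pass the Hautus test, because $\Lambda_s\Gamma_h=-b\int_0^he^{st}dt\ne0$. On the plane of $\lambda,\bar\lambda$ we have $\Phi_h=\mu\,{\rm Id}$ and $\Lambda_\lambda\Gamma_h=-b(\mu-1)/\lambda\ne0$. So $\xi$ is the only uncontrollable coordinate.

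Choose a real functional $K$ that places the controllable eigenvalues at zero and vanishes on the complementary spectral subspace. Put $T_h=\Phi_h+\Gamma_hK$. The spectrum of $T_{h_n}$ lies in $|z|<\gamma$, except for the simple eigenvalue $\mu$, whose left eigenvector is $\xi$.

For $h$ near $h_n$, this eigenvalue continues to a real simple eigenvalue $\mu_h$. Its left and right eigenvectors $\xi_h,e_h$ are continuous in $h$, with $\xi_{h_n}=\xi$ and $\xi_he_h=1$. Integrating the resolvent over $|z|=\gamma$ gives

$$\|T_h^kY\|\le C\gamma^k\|Y\|\qquad(Y\in\ker\xi_h).\tag{17}$$

Let $d_h=\xi_h\Gamma_h$. Applying $\xi_hT_h=\mu_h\xi_h$ to $p$ gives $(e^{\lambda h}-\mu_h)\,\xi_hp=-d_hKp$. Here $\xi_hp\to\xi p\ne0$ and $|e^{\lambda h}-\mu_h|\ge e^{\sigma h}|\sin\omega h|$. Therefore

$$|d_h|\ge\varepsilon/C.\tag{18}$$

*Remark 1:* If $h$ is not one of the $h_n$, every mode passes the Hautus test. Pole placement and (6) then give $\|X(t)\|\le C\|X_0\|e^{-\alpha t}$ for small $X_0$, with $C$ depending on $h$. This is the classical case [8], [9].

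**The quadratic corrections.** Given a state $X_0$ and a finitely supported real sequence $w$, define a *plan* by

$$Z_0=X_0,\qquad Z_{k+1}=T_hZ_k+\Gamma_hw_k,\qquad U_k=KZ_k+w_k.\tag{19}$$

For a finitely supported real sequence $(u_k)_{k\ge0}$, let $w[u]_k=u_k-\mu_hu_{k-1}$, with $u_{-1}=0$. If $\xi_hX_0=0$ and $w=w[u]$, then $\xi_hZ_{k+1}=d_hu_k$. The plan thus returns to $\ker\xi_h$ and decays like $\gamma^k$, uniformly in $h$. Let $y^u$ be the length response of the linearized plant to this plan when $X_0=0$ and $h=h_n$.

*Lemma 4:* If $h_n$ is removable, there are sequences $u^+,u^-$ with $\pm Q(y^{u^\pm})>0$.

*Proof.* Let $J_0$ be the function $J$ of the plan with $u=(1,0,0,\dots)$. It is analytic in $|z|>\gamma$ and equals $1$ at infinity. For general $u$ we have $J=\hat uJ_0$, where $\hat u(z)=\sum u_kz^{-k}$.

Let $n$ be even. In (16), the weight $\varphi_n|J_0|^2$ is even and takes both signs, because $J_0$ has finitely many zeros on the circle. The factor $|\hat u|^2$ can be the square of any real cosine polynomial. It can therefore approximate any nonnegative even continuous function, and both signs of $Q$ occur.

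Let $n$ be odd. Delaying $u$ by one step multiplies $Q(y^u)$ by $1/\mu<0$, so one nonzero value suffices. If there were none, polarization would give $Q(y^u,y^{u'})=0$ for all $u,u'$. Apply (15) on an admissible line with $\gamma<e^{\varrho_1h}<|\mu|/\gamma$, taking monomials for $\hat u$ and $\hat u'$. All Fourier coefficients of $\Psi_n(\varrho_1+i\theta/h)J_0(z)J_0(\mu/z)$ then vanish. This contradicts Proposition 2. ∎

The controller works in blocks of $N$ periods, with $N$ beyond the supports of $w[u^\pm]$. For $Y\in\ker\xi_h$ and $\tau\in\mathbb R$, take the plan with $X_0=Y$ and $w=\tau w[u^\pm]$. Using (6), define the quadratic form

$$\Omega_h^\pm(Y,\tau)=\mu_h^{-N}\,\xi_hX^{(2)}(Nh).$$

*Lemma 5:* Let $h_n$ be removable. There is $C_0$, independent of $N$, such that for every large $N$ and all $h$ in a neighborhood of $h_n$ depending on $N$,

$$|\Omega_h^\pm(Y,\tau)|\le C_0(\|Y\|+|\tau|)^2,\qquad\pm\Omega_h^\pm(0,1)\ge1/C_0.$$

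*Proof.* Let $\eta_2$ be the quadratic part of $\eta$. At $h=h_n$, the second-order terms of (12) give

$$\Omega^\pm_{h_n}(Y,\tau)=\eta_2(Y)+Q_{Nh}(y^{(1)})-\mu^{-N}\eta_2(Z_N).$$

We have $\|X^{(1)}(t)\|\le C\gamma^{t/h}(\|Y\|+|\tau|)$ and $\gamma^2<|\mu|$. This gives the first bound, and also $\Omega^\pm_{h_n}(0,1)\to Q(y^{u^\pm})$ as $N\to\infty$.

Now fix $N$, and regard $\Omega_h^\pm$ as a form on $H\times\mathbb R$ through the projection ${\rm Id}-e_h\xi_h$. We check that it is norm-continuous at $h_n$. The map from $(Y,\tau)$ to the planned input, with values in $L^2(0,Nh_n+1)$, is norm-continuous in $h$. Since $\xi$ acts on $V'$,

$$|\xi X^{(2)}(t)-\xi X^{(2)}(t')|\le C|t-t'|^{1/2}\|X^{(2)}\|_W.$$

Finally, $\xi_h\to\xi$ in norm and $\mu_h\to\mu$. So the bounds persist near $h_n$ after doubling $C_0$. ∎

**The two laws.** At the start of each block, measure the state and write it as $Y+\varsigma e_h$ with $Y\in\ker\xi_h$. Compute the plan (19) from this state, with one of the following choices of $w$ and of a gauge $M$.

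1. *Quadratic law*, for removable $h_n$. Put $M=\|Y\|+|\varsigma|^{1/2}$. The number $\varsigma+\Omega_h^\pm(Y,0)$ is the same for both superscripts. If it is zero, take $w=0$. Otherwise choose the superscript opposite to its sign and take $w=\tau w[u^\pm]$, where $\tau$ is the positive root of
$$\varsigma+\Omega_h^\pm(Y,\tau)=0.\tag{20}$$
2. *Linear law*, for $\varepsilon>0$. Put $M=\|Y\|+|\varsigma|/\varepsilon$ and take $w=(-\mu_h\varsigma/d_h,0,0,\dots)$.

**The event trigger.** At each sampling instant, the held input is replaced by the planned value only if the two differ by more than $M^3$.

### B. Local exponential convergence under PETC

*Theorem 2:* Let $\alpha\ge0$ and $\alpha>-\sigma$. There are $N$ and $C$ such that the following hold for $\varepsilon\le1/C$.

(a) If $h_n$ is removable and $\|X_0\|\le1/C$, the quadratic law gives
$$\|X(t)\|+|U(t)|\le C\|X_0\|^{1/2}e^{-\alpha t}.$$

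(b) If $n$ is odd or (14) holds, $\varepsilon>0$, and $\|X_0\|\le\varepsilon^2/C$, the linear law gives
$$\|X(t)\|+|U(t)|\le C\varepsilon^{-1}\|X_0\|e^{-\alpha t}.$$

*Proof.* In this proof $C$ is independent of $N$, while $C_N$ may depend on it. Let $M_+$ be the gauge of the state at the end of a block.

(a) In the quadratic equation (20), the leading and constant coefficients have opposite signs. By Lemma 5, the leading coefficient has modulus at least $1/C_0$, the linear one is at most $CM$, and the constant one is at most $CM^2$. So the positive root exists, and $\tau\le CM$.

The plan ends at $Z_N=\mu_h^N\varsigma e_h+Y_N$, where $Y_N\in\ker\xi_h$ and $\|Y_N\|\le C\gamma^NM$. Since $|\varsigma|\le M^2$, the terms of $X^{(2)}$ that involve $\varsigma$ are at most $C_NM^3$. The same bound holds for the effect of the trigger. Hence (6) and (20) give

$$|\xi_hX(Nh)|\le C_NM^3,\qquad\|X(Nh)-Y_N\|\le C_NM^2.$$

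It follows that

$$M_+\le C\gamma^NM+C_NM^{3/2}.$$

Choose $N$ with $C\gamma^N\le\frac14e^{-\alpha Nh_n}$, and then take $\varepsilon$ and $M$ small. This gives $M_+\le e^{-\alpha Nh}M$. Within a block, $\|X\|+|U|\le C_NM$. Initially $M\le C\|X_0\|^{1/2}$, and induction over the blocks proves (a).

(b) Here $\xi_hZ_1=0$, and $|w_0|\le CM$ by (18). Thus $Z_N\in\ker\xi_h$ and $\|Z_N\|\le C\gamma^NM$. By (6),

$$M_+\le C\gamma^NM+C_NM^2/\varepsilon.$$

The same induction applies once $M/\varepsilon$ is small enough. This is so because initially $M\le C\|X_0\|/\varepsilon$. ∎

## V. Lower Bounds for Every Periodically Sampled Controller

*Theorem 3:* Let $\alpha\ge0$ and $\alpha>-\sigma$. There are $C,\delta>0$ such that the following hold for $\varepsilon\le1/C$ and $0<r\le1/C$.

(a) For every $n$,
$$E_\alpha(h,r)\ge\frac1C\,\frac r{\varepsilon+\sqrt r}.$$
The matching bound $E_\alpha(h,r)\le Cr/(\varepsilon+\sqrt r)$ holds if $h_n$ is removable. It also holds if $h_n$ is obstructed and $r\le\varepsilon^2/C$.

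(b) Let $h_n$ be obstructed. Consider a solution with an $h$-sampled input and $\|X(t)\|\le\delta$ for all $t\ge0$. Suppose either that $\sigma>0$, or that $\varepsilon=0$ and $e^{-\sigma t}\|X(t)\|\to0$. Then
$$\operatorname{sign}(\varphi_n)\,\xi X_0\le C\big(\varepsilon^2+\|X_0\|^2\big).\tag{21}$$

(c) Let $h_n$ be obstructed. If $\sigma>0$ and $r\ge C\varepsilon^2$, then $E_0(h,r)\ge\delta$. If $\sigma<0$, then $E_\alpha(h_n,r)\ge\delta$.

*Proof.* No bound on the input is assumed. One follows by integrating (9) with $s=0$ over a period:

$$|U_k|\le C\sup_{kh\le t\le(k+1)h}\|X(t)\|.\tag{22}$$

(a) Suppose $\|X(t)\|\le me^{-\alpha t}$ and $X$ stays in the ball of radius $\delta_0$. Let $T\to\infty$ in (12). Since $\alpha+\sigma>0$, (22) gives

$$|\eta(X_0)|\le C(\varepsilon m+m^2).$$

Take $X_0=re_*$, where $e_*$ is a unit vector with $\xi e_*\ne0$. For small $r$ we get $r\le C(\varepsilon m+m^2)$, which is the lower bound. For the upper bounds, use Theorem 2(b) when $\|X_0\|\le\varepsilon^2/C$, and Theorem 2(a) otherwise.

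(b) Assume $\varphi_n>0$; the other sign is symmetric. Write $\|f\|_\sigma^2=\int_{\mathbb R}e^{-\sigma t}\|f\|^2dt$, using the $V$-norm for states. Extend $X$ and $U$ by zero to $t<0$. Under either hypothesis, $\|U\|_\sigma$ is finite by (22). So is $\|X\|_\sigma$, by Proposition 1 applied on each period.

By (14), the line $\operatorname{Re}s=\sigma/2$ contains no eigenvalue. Let $X^\circ$ be the function on $\mathbb R$ whose transform on this line is $(s-A)^{-1}B\hat U(s)$. Plancherel's theorem gives $\|X^\circ\|_\sigma\le C\|U\|_\sigma$.

Let $\vartheta$ be a smooth, compactly supported function on $[0,\infty)$ with $\vartheta(0)=1$. The function $X-\vartheta e^{tA}X_0$ starts at zero. It solves the linear equation with input $U$ and source $\mathcal N(X)-\dot\vartheta e^{tA}X_0$. The resolvent bound and (5) therefore give

$$\|X-X^\circ\|_\sigma\le C(\|X_0\|+\delta\|X\|_\sigma).$$

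For small $\delta$, absorption yields

$$\|X-X^\circ\|_\sigma\le C(\|X_0\|+\delta\|U\|_\sigma).\tag{23}$$

On the circle $|z|=\sqrt\mu$ we have $|1-z^{-1}|\ge|1-\mu^{-1/2}|>0$. If $\varepsilon=0$, then (16) and $\min\varphi_n>0$ give

$$Q(y^\circ)\ge\|U\|_\sigma^2/C.\tag{24}$$

We next show that (24) persists for $h$ near $h_n$. Let $y_h$ be the two-sided length response, on the same line, to the indicator of $[0,h)$. By linearity $y^\circ=\sum_kU_k\,y_h(\cdot-kh)$. A shift by $kh$ multiplies the complex integral defining $Q$ by $e^{-\lambda kh}$, whose phase drifts by $k\omega\varepsilon$. So (24) cannot be extended over the whole half-line by continuity alone. For $\varepsilon>0$ we therefore remove this phase first, by replacing $\eta$ with a corrected coordinate, as follows.

Let $\sigma>0$ and put $X_k=X(kh)$. Applying (12) to a single period gives

$$e^{-\sigma h}\eta(X_{k+1})=\eta(X_k)+Q_h\big(y(kh+\cdot)\big)+O\big(\varepsilon(|U_k|+\|X_{k+1}\|)\big)+O\Big(\delta\int_{kh}^{(k+1)h}\|X\|^2dt\Big),$$

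because $e^{-\lambda h}=e^{-\sigma h}+O(\varepsilon)$. Multiply by $e^{-\sigma kh}$ and sum over $k\ge0$. The left side and the term $\eta(X_k)$ telescope. By (5) and the embedding $W\subset C([0,h];H)$, we have $\sum e^{-\sigma kh}\|X_{k+1}\|^2\le C(\|X\|_\sigma^2+\|U\|_\sigma^2)$. Since $\sigma>0$, the Cauchy–Schwarz inequality gives

$$\eta(X_0)+\tilde Q(X)\le C\varepsilon(\|U\|_\sigma+\|X\|_\sigma)+C\delta\|X\|_\sigma^2,\tag{25}$$

where

$$\tilde Q(X)=\sum_{k\in\mathbb Z}e^{-\sigma kh}Q_h\big(y(kh+\cdot)\big)$$

and $\dot y$ is read as $r_gv_c$. At $\varepsilon=0$ we have $\tilde Q=Q$, and (25) follows from (12) for either sign of $\sigma$.

The form $\tilde Q$ is the one for which (24) persists. Put $\tilde U_k=e^{-\sigma kh/2}U_k$. Then $\tilde Q(X^\circ)$ is a shift-invariant quadratic form in $\tilde U\in\ell^2$, with Toeplitz coefficients

$$t_m(h)=e^{\sigma mh/2}\,\tilde Q\big(y_h,\,y_h(\cdot-mh)\big).$$

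Each $t_m$ is continuous in $h$. The function $1/\Delta$ is analytic and rapidly decaying in a strip around $\operatorname{Re}s=\sigma/2$. Hence $e^{-\sigma t/2}(|y_h|+|\dot y_h|)\le Ce^{-|t|/C}$, and so $|t_m(h)|\le Ce^{-|m|/C}$, uniformly in $h$. The Toeplitz form is thus norm-continuous in $h$. By (24), for all small $\varepsilon$,

$$\tilde Q(X^\circ)\ge\|U\|_\sigma^2/C.$$

The form $\tilde Q$ is bounded for $\|\cdot\|_\sigma$. So, for small $\delta$, (23) and Young's inequality give $\tilde Q(X)\ge\|U\|_\sigma^2/C-C\|X_0\|^2$. Also $\|X\|_\sigma\le C(\|X_0\|+\|U\|_\sigma)$. Substituting in (25) and decreasing $\delta$ once more,

$$\eta(X_0)\le C\varepsilon\|U\|_\sigma-\|U\|_\sigma^2/C+C\big(\varepsilon^2+\|X_0\|^2\big).$$

Maximizing over $\|U\|_\sigma$ and using $\eta=\xi+O(\|\cdot\|^2)$ proves (21).

(c) Take $X_0=re_*$ with $\|e_*\|=1$ and $\operatorname{sign}(\varphi_n)\,\xi e_*>0$. After enlarging the constant in the range of $r$, (21) fails for $C\varepsilon^2\le r\le1/C$. If $\sigma>0$, every solution from $X_0$ must therefore leave the ball of radius $\delta$. If $\sigma<0$ and $\varepsilon=0$, no solution from $X_0$ satisfies $\|X(t)\|\le\delta e^{-\alpha t}$. ∎

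*Remark 2:* Part (a) shows that the exponent $1/2$ in Theorem 2(a) cannot be increased. At an obstructed period with $\sigma>0$, even Lyapunov stability is impossible. By part (c) and Theorem 2(b), the largest ball of initial states that can be kept within distance $\delta$ of the target has radius of order exactly $\varepsilon^2$.

## VI. Examples

We take the constants of [5, Table I] in SI units:

$$D=10^{-11},\quad a=10^{-8},\quad g=5\cdot10^{-7},\quad l_c=4\cdot10^{-6},\quad c_\infty=0.0119.$$

We slow assembly and disassembly by a common factor $S$, so that $r_g=1.783\cdot10^{-5}/S$ and $\tilde r_g=0.053/S$.

*Theorem 4:* For every sufficiently small $L>0$ and every $S\in[43,45]$, there is a nonreal pair with $\sigma>0$, and (14) holds. Moreover:

(a) For $S=45$, the plant can be locally stabilized with period $h$ if and only if $h$ is not a multiple of $2\pi/\omega$. At every other period any exponential rate is attainable. This remains true under small changes of all the constants.

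(b) For some $S\in(43,45)$, the plant can be locally stabilized at any exponential rate with every period $h>0$. Its linearization is not stabilizable at any $h_n$.

*Proof.* We first evaluate the formulas at $L=0$. There

$$\Delta(s)=P(s)-(a+D)(s-s_0)=l_c(s-\lambda)(s-\bar\lambda),$$
$$\beta_0=-\tfrac12(\lambda-s_0)(\lambda+g-a-D),\qquad\beta_1=-l_c(a+D)/D.$$

Let $n$ be even and $m\ge0$. The $m$-th Fourier coefficient of $\varphi_n$ is

$$e^{-\sigma mh_n/2}\operatorname{Im}\frac1{2\pi i}\int_{\operatorname{Re}s=\sigma/2}\frac{R(s)\,e^{smh_n}}{s\Delta(s)}\,ds.$$

When $\sigma>0$, the poles to the left of the line are a double pole at $0$ and a simple pole at $2i\omega$. Since $e^{2i\omega mh_n}=1$, their residues give

$$l_c^2\varphi_n(\theta)=\kappa_0+2\sum_{m\ge1}e^{-\sigma mh_n/2}(\kappa_0+\kappa_1mh_n)\cos m\theta,\tag{26}$$

where

$$\kappa_0=\operatorname{Im}\Big[\frac2{\sigma-3i\omega}\Big(\frac{\beta_0(3\sigma-i\omega)}{|\lambda|^4}+\frac{\beta_1}{\bar\lambda}\Big)\Big],\qquad\kappa_1=\frac{\operatorname{Re}\beta_0}{2\omega|\lambda|^2}.$$

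Measure time in units of $10^4$ s. Then $2\sigma=25.02-1060.4425/S$ and $\beta_1=-0.004004$. To the digits shown, $|\lambda|^2=55.739/S$, $\ s_0=2.1213/S$ and $g-a-D=0.0049$. Hence $\sigma,\omega>0$ for $S\in[43,45]$, and we obtain these values.

| $S$ | $\lambda$ | $\beta_0$ | $\kappa_0$ |
|---|---|---|---|
| 43 | $0.1793+1.1243i$ | $0.6201-0.1766i$ | $0.032$ |
| 45 | $0.7273+0.8424i$ | $0.1058-0.5949i$ | $-0.321$ |

For $S=45$ we also have $\kappa_1=0.0507$, $\ h_2=7.459$ and $e^{-\sigma h_2/2}=0.0664$. Summing the series gives

$$2\sum_{m\ge1}e^{-\sigma mh_2/2}(|\kappa_0|+\kappa_1mh_2)<0.11.$$

Each term decreases when $h_2$ is replaced by a larger period, because $\sigma h_2/2>1$. By (26), $l_c^2\varphi_n<-0.2$ for all even $n$ and all $\theta$.

We now pass to $L>0$. By Rouché's theorem, $\lambda$ depends continuously on $L\ge0$ and on the constants. Condition (14) persists, since $\Delta(\cdot,0)$ has no real zero.

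In the sector $|\arg\nu|\le\pi/3$, both $\tanh\nu L$ and $1/\cosh\nu L$ are bounded uniformly in $L\ge0$. Hence (7) and (8) give $|\Delta(s)|\ge|s|^2/C$ for large $|s|$ on $\operatorname{Re}s=\sigma/2$, uniformly for small $L$. So $F(\sigma/2+i\omega\tau)$ is jointly continuous in $\tau$, $L$ and the constants, and is uniformly $O(\tau^{-4})$.

Up to the factor $\omega/2\pi$, each $\varphi_n(\theta)$ is a Riemann sum of this function with mesh $2/n\le1$. Therefore $\varphi_n$ is continuous in $L$ and the constants, uniformly in $n$ and $\theta$. The same holds for $\bar\varphi$.

For small $L$ and constants near those with $S=45$, every even resonance is thus obstructed. Theorem 3(c), Theorem 2(a) and Remark 1 prove (a).

For small $L$, the number $\bar\varphi$ has opposite signs at $S=43$ and $S=45$, so it vanishes in between. Theorem 1, Theorem 2(a) and Remark 1 then give stabilization at every period. The linearization is not stabilizable at $h_n$ because $|\mu|>1$. This proves (b). ∎

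*Remark 3:* In case (a), the first two resonant periods tend to about $10.4$ and $20.7$ hours as $L\to0$. Regulation is possible at the first and impossible at the second. For the unmodified constants ($S=1$) and $L=1$ mm, a truncated series for $\Delta$ indicates a stable pair $\lambda\approx(-4.0+8.3i)\cdot10^{-6}\,{\rm s}^{-1}$, so that $h_1\approx4.4$ days. This last value is only a numerical estimate, and no theorem uses it.

## VII. Conclusion

At resonant sampling periods, the nonlinear terms of the axon model decide whether local regulation is possible. At odd resonances they always recover the lost direction, with an unavoidable square-root transient. At nondegenerate even resonances they recover it when $\varphi_n$ changes sign. When $\varphi_n$ has no zero and the pair is unstable, they defeat every periodically sampled controller.

We have not classified the even resonances at which (14) fails, or at which $\varphi_n$ vanishes without changing sign. By Theorem 1, a plant satisfying (14) has only finitely many of the latter. Our results are local, and it remains open whether a trajectory can return to the target after a large excursion at an obstructed period.
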